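# Integrality gap of the coloring inequalities for pickup and delivery with incompatibility constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Pickup and Delivery Problem with Incompatibilities, one vehicle serves $n$ requests and its load must always be a stable set of a given graph. Factorovich, Méndez-Díaz and Zabala introduced cuts for this problem whose right-hand side is a chromatic number, and found them to be their most effective family. We ask how far the relaxation containing all these cuts can be from the optimum.

For symmetric metric costs, we prove that the worst-case integrality gap is $\Theta(\sqrt n)$. It is $\Theta(n^{(d-1)/(2d-1)})$ in Euclidean space of fixed dimension $d\ge2$, hence $\Theta(n^{1/3})$ in the plane, and $\Theta(\log n)$ on the line. Adding all the other inequalities of those authors does not change these orders. Random instances behave differently. For uniform points in a square and a random incompatibility graph of fixed density in $(0,1)$, the coloring relaxation is asymptotically exact with high probability, while the other families together give a vanishing fraction of the optimum.

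*Keywords:* Pickup and delivery, Incompatibility, Integrality gap, Transshipment

## 1. Introduction

Many goods cannot safely travel together. Factorovich, Méndez-Díaz and Zabala (2020), cited below as FMZ, model this through the *Pickup and Delivery Problem with Incompatibilities* (PDPI). A single vehicle takes each request from its origin to its destination, and two requests that are adjacent in an incompatibility graph may never be on board together.

One family of cuts stands out in their Branch and Cut algorithm. The *coloring incompatibility subtour inequalities* say that the vehicle leaves a set of vertices at least as many times as the chromatic number of the requests that must be taken out of it. On Euclidean instances with 20 requests, these cuts reduce the average root gap from 21–29% to 5–13%. No other single family brings it below 17% (FMZ, Table 12).

We ask how strong these inequalities are. To our knowledge, neither their worst-case nor their average-case strength has been analyzed. For $n$ requests and symmetric metric costs, we obtain the following answer.

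| Instances | Optimum divided by the coloring bound |
|---|---|
| Worst case, general metrics | $\Theta(\sqrt n)$ |
| Worst case, $\mathbb R^d$ with $d\ge2$ fixed | $\Theta(n^{(d-1)/(2d-1)})$ |
| Worst case, the line | $\Theta(\log n)$ |
| Uniform points in a square, random graph of fixed density in $(0,1)$ | $1+o(1)$ with high probability |

The lower bounds have a common cause. After harmless dummy requests are added, the relaxation accepts the cost of any plan in which goods are unloaded on the way and collected later, even if every inequality of FMZ is imposed. We show that the first three rows also give the largest possible saving from such transshipment. Our relaxations contain all coloring inequalities with exact chromatic numbers, so the upper bounds are not polynomial-time approximation guarantees.

Section 2 reviews related work and Section 3 defines the relaxations. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats random instances, and Section 7 concludes.

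The following notation is used throughout. For a set $H$ of requests, $\chi(H)$ and $\alpha(H)$ are the chromatic and stability numbers of the subgraph that $H$ induces in the incompatibility graph, with $\chi(\emptyset)=0$. We write $[k]=\{1,\dots,k\}$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Implicit constants may depend on the dimension $d$ and the density $p$.

## 2. Literature review

The inequalities of FMZ build on the polyhedral work of Ruland and Rodin (1997) and Dumitrescu et al. (2010) for the problem without incompatibilities. Exact methods for other routing problems with incompatible goods are given by Manerba and Mansini (2015) and Aerts-Veenstra et al. (2025).

The closest worst-case results concern dial-a-ride with a vehicle capacity in place of incompatibilities. With $N$ locations, transshipment can save a factor $\Omega(N^{1/3})$ in general metrics (Charikar and Raghavachari, 1998) and $\Omega(N^{1/8}/\log^3N)$ in the plane (Gupta et al., 2010). On the line it saves a factor of at most 3 (Krumke et al., 2000). Zhao and Xiao (2026a, 2026b) give recent approximation and hardness results. These bounds do not apply to PDPI, where a feasible load is determined by its pairs and not by its size.

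We do borrow ideas from that work. Using transshipment to expose a weak lower bound goes back to Charikar and Raghavachari. An array of requests indexed by source groups and destination groups, as in Section 5.2, is used by Zhao and Xiao (2026a) to show that visiting sources and destinations in the same order can cost a square-root factor.

Our upper bounds use shifted grids, as in Arora (1998), and region growing (Leighton and Rao, 1999; Garg et al., 1996). Charging cuts to local volume growth is familiar from Fakcharoenphol et al. (2004). We play this growth off against routing cost, which removes the usual logarithmic loss. A logarithmic separation between local and global chromatic numbers along a path, without routing costs, appears in Seymour (2016).

Random Euclidean pickup and delivery is analyzed by Stein (1978) for unlimited capacity and by Treleaven et al. (2013) for capacity one. Olsen (2016) groups requests that are close at both ends, as we do in Section 6.1.

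## 3. Formal definition and linear relaxations

Let $P=[n]$ be the set of requests and $I$ the incompatibility graph on $P$. Request $i$ has two *ends*, its pickup vertex $i$ and its delivery vertex $\bar i$. Let $W$ be the set of all ends, and let $V=W\cup\{s,t\}$, where $s$ and $t$ are the depots. The arcs are $(s,i)$, $(\bar i,t)$, and all ordered pairs of distinct vertices of $W$ other than $(\bar i,i)$.

Every vertex has a location in a metric space, and $c_{u,v}$ is the distance between the locations of $u$ and $v$. Several vertices may share a location. The *length* of request $i$ is $\ell_i=c_{i,\bar i}$.

A *route* is a Hamiltonian path from $s$ to $t$ that visits every $i$ before $\bar i$. It is *feasible* if its load is always a stable set of $I$. The least cost of a feasible route is $\mathrm{OPT}$.

The model ITVMi of FMZ describes a route by arc variables $x_{u,v}$ and by variables $z_{i,v}$, $v\in W\setminus\{i,\bar i\}$, which indicate that $v$ lies between $i$ and $\bar i$. Variables of absent arcs are zero. We write $X(S:T)$ for the sum of $x$ over the arcs from $S$ to $T$, and put
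$$X(S)=X(S:S),\qquad x(\delta(S))=X(S:V\setminus S)+X(V\setminus S:S).$$

### 3.1. The coloring relaxation

Let $P(S)=\{i\in P: i\in S,\ \bar i\notin S\}$. We denote by $\mathrm{LP}_\chi$ the minimum of $c\cdot x$ over all $x\ge0$ that have in-degree 1 on $V\setminus\{s\}$, have out-degree 1 on $V\setminus\{t\}$, and satisfy
$$X(S)\le |S|-1\qquad \emptyset\ne S\subseteq V,\tag{1}$$
$$X(S:W\setminus S)\ge\chi(P(S))\qquad S\subseteq W.\tag{2}$$
By the degree equations, (2) is the coloring inequality (36) of FMZ for the set $S\cup\{t\}$. When $\chi(P(S))=1$, it is the usual precedence constraint.

### 3.2. The remaining inequalities

We collect the other constraints of FMZ in six groups, two of which we enlarge. The brackets give the numbers in FMZ of the constraints covered.

- **(C1)** The vector $x$ is a convex combination of arc vectors of routes, feasible or not. Moreover, $x_{i,j}=x_{i,\bar j}=x_{\bar i,\bar j}=0$ for incompatible $i,j$. [13–15, 21, 22, 31, 41, 43 and Section 6.4]
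- **(C2)** We have $0\le z\le1$, $x_{i,v}\le z_{i,v}$, $x_{v,\bar i}\le z_{i,v}$ and $z_{i,j}+z_{j,i}=z_{i,\bar j}+z_{j,\bar i}$. Moreover, $z_{i,j}=z_{i,\bar j}=0$ for incompatible $i,j$. [16, 20, 23, 32]
- **(C3)** For distinct $u,v\in W\setminus\{i,\bar i\}$, we have $z_{i,u}+x_{u,v}+x_{v,u}\le1+z_{i,v}$. [19]
- **(C4)** Every inequality holds that is valid for all routes and bounds a sum of at most seven variables from above by a positive integer. [17, 18, 28–30, 33–35]
- **(C5)** If $v$ is an end of $i$ and $H$ is a nonempty set of other requests compatible with $i$, then both $\sum_{k\in H}(x_{v,k}+z_{k,v})$ and $\sum_{k\in H}(x_{\bar k,v}+z_{k,v})$ are at most $\alpha(H)$. [37–40]
- **(C6)** If $S\subseteq V$ contains both ends of every request of $H\ne\emptyset$, and $v\in W\setminus S$, then $X(S)+\sum_{k\in H}z_{k,v}\le|S|+\alpha(H)-2$. [42]

Let $\mathrm{LP}_0$ be the minimum of $c\cdot x$ under (C1)–(C6) and the special equations (24)–(27) of FMZ. Those equations are absent whenever every two requests have three others compatible with both. This will be so wherever we construct a fractional solution.

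Let $\mathrm{LP}_{\rm all}$ be the value obtained by adding (2). Then
$$\max\{\mathrm{LP}_0,\mathrm{LP}_\chi\}\le\mathrm{LP}_{\rm all}\le\mathrm{OPT}.$$

## 4. Upper bounds

In this section, $x$ is an optimal solution of the coloring relaxation and $L=c\cdot x$. For $S\subseteq V$, let $R(S)$ be the set of requests with exactly one end in $S$.

### 4.1. From stable sets to routes

We use only two properties of $x$.

**Proposition 1.** *The set $V$ has a spanning tree of cost at most $L$, and $\chi(R(S))\le x(\delta(S))$ for all $S\subseteq V$.*

**Proof.** We have $X(V)=|V|-1$ and (1). Hence $x$, with orientations ignored, lies in the spanning tree polytope (Edmonds, 1971). For the second claim, note that $R(S)=P(S\cap W)\cup P(W\setminus S)$ and apply (2) to both sets. □

If $L=0$, all locations coincide and $\mathrm{OPT}=0$, so we assume $L>0$. A set $F$ of undirected edges on $V$ *links* a request if its two ends lie in one component of $(V,F)$.

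**Proposition 2.** *Let $H_1,\dots,H_q$ be a partition of $P$ into stable sets, and let $F_j$ link every request of $H_j$. Then $\mathrm{OPT}\le2L+4\sum_jc(F_j)$.*

**Proof.** The spanning tree gives a walk from $s$ to $t$ through all of $V$, of length at most $2L$. For each $j$ and each component of $F_j$, go twice around a doubled spanning tree of the component. Make the pickups of $H_j$ in that component on the first round and the deliveries on the second.

Each such excursion is closed, starts and ends empty, and carries a stable set. Insert the excursions into the walk and shortcut all visits at which nothing is done. □

We call $\sum_j c(F_j)$ the *linking cost*. A request treated as a singleton contributes $\ell_i$ to it. Any stable set can be linked at cost at most $L$ by the spanning tree.

### 4.2. Euclidean costs

Recall that $m$ points in a cube of side $a$ in $\mathbb R^d$ have a spanning tree of length $O(am^{1-1/d})$ (Few, 1955).

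**Proposition 3.** *In $\mathbb R^d$ with $d\ge2$ fixed, $\mathrm{OPT}=O(n^{(d-1)/(2d-1)})\,\mathrm{LP}_\chi$. On the line, for $n\ge2$, $\mathrm{OPT}=O(\log n)\,\mathrm{LP}_\chi$.*

**Proof.** Fix $\ell>0$ and shift a grid of side $\ell/\sqrt d$ uniformly at random. An arc $(u,v)$ joins different cells with probability at most $dc_{u,v}/\ell$. For some shift, the cells $Q$ therefore satisfy $\sum_Qx(\delta(Q))\le2dL/\ell$.

Every request longer than $\ell$ belongs to some $R(Q)$. By Proposition 1, these requests split into at most $2dL/\ell$ stable sets, each contained in a single $R(Q)$.

Now keep only the requests with $\ell<\ell_i\le2\ell$. The ends of each stable set lie in a cube of side $5\ell$, so a set of $m$ requests can be linked at cost $O(\ell m^{1-1/d})$. By concavity, the linking cost for this range of lengths is
$$O\big(\ell\,(L/\ell)^{1/d}n^{1-1/d}\big)=O\big(L\,(n\ell/L)^{1-1/d}\big).\tag{3}$$

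For $d\ge2$, put $g=n^{(d-1)/(2d-1)}$. The requests longer than $L/g$ form at most $2dg$ stable sets, each linked at cost at most $L$. For the shorter requests, sum (3) over $\ell=2^{-j}L/g$, $j\ge1$. The series is geometric, and its sum is $O(L(n/g)^{1-1/d})=O(gL)$. Requests of length zero are free as singletons.

For $d=1$, no request is longer than $L$. Each of the scales $\ell=2^{-j}L$, $1\le j\le\lceil\log_2n\rceil$, costs $O(L)$ by (3). The remaining requests have length at most $L/n$ and cost at most $L$ in total as singletons.

In both cases, Proposition 2 completes the proof. □

### 4.3. General metric costs

Without grids, separating the ends of the requests can be more expensive. However, this happens only where the mass of $x$ grows quickly with the radius, and such regions are cheap to connect.

**Proposition 4.** *For all metric costs, $\mathrm{OPT}=O(\sqrt n)\,\mathrm{LP}_\chi$.*

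**Proof.** Scale the costs so that $L=\sqrt n$. It suffices to obtain linking cost $O(n)$. Requests with $\ell_i<6$ are treated as singletons.

Let $B(v,r)=\{u\in V:c_{v,u}\le r\}$. For $U\subseteq V$, let $g_U(v,r)$ be the sum of $x$ over the arcs with both ends in $U$ and exactly one end in $B(v,r)$. Put
$$f_U(v,r)=1+\int_0^rg_U(v,\rho)\,d\rho .$$
Then $f_U\le f_V$. An arc $e$ contributes at most $c_ex_e$ to the integral, and it contributes only if it has an end in $B(v,r)$.

The *rank* of a request with $\ell_i\ge6$ is the least integer $k\ge1$ such that
$$f_V(v,r)\le e^{kr}\quad\text{for some end $v$ of $i$ and some } r\in[2,\ell_i/3].\tag{4}$$
Let $P_k$ be the set of requests of rank $k$.

*Claim 1: $\chi(P_k)\le12kL$.*

Start with $U=V$ and scan $P_k$ in order of nondecreasing length. If both ends of the current request $i$ are still in $U$, take $v$ and $r$ from (4). There is a $\rho\in[1,r]$ with $g_U(v,\rho)\le2kf_U(v,\rho)$. Otherwise, integration would give $\ln f_U(v,r)>2k(r-1)\ge kr$. Remove the cluster $S=U\cap B(v,\rho)$ from $U$. Its diameter is less than $\ell_i$.

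Every $j\in P_k$ has lost an end by the end of its own turn. The first cluster containing an end of $j$ thus has diameter less than $\ell_j$, so $j\in R(S)$ for that cluster.

An arc crosses the boundaries of at most two clusters. If it crosses any, it is counted in $g_U(v,\rho)$ for the first cluster that takes one of its ends. Hence
$$\chi(P_k)\le\sum_Sx(\delta(S))\le2\sum_Sg_U(v,\rho)\le4k\sum_Sf_U(v,\rho),$$
where $U,v,\rho$ are the values used to create $S$.

Each arc contributes to at most one of the integrals in the last sum, so the integrals total at most $L$. The centers are more than 1 apart and lie on a tour of length at most $2L$. Since $L\ge1$, there are at most $2L$ centers. The last sum is therefore at most $3L$, which proves the claim.

*Claim 2: for $k\ge2$ there is an edge set $F_k$ of cost $O(Le^{-k})$ such that the two ends of each request of $P_k$ are within distance 4 of a common component of $(V,F_k)$.*

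For $j\ge1$, put $r_j=2^j$ and let $T_j$ be the set of ends of those $i\in P_k$ with $\ell_i\ge3r_j$. Choose a maximal $N_j\subseteq T_j$ whose pairwise distances exceed $2r_j$. The balls $B(v,r_j)$, $v\in N_j$, are disjoint, so each arc has ends in at most two of them. Minimality of the rank gives $f_V(v,r_j)>e^{(k-1)r_j}$ for $v\in N_j$. Therefore
$$|N_j|\le\frac{2L}{e^{(k-1)r_j}-1}\le4Le^{-(k-1)r_j}.$$

Join two vertices of $N_j\cup N_{j+1}$ when their distance is at most $10r_j$, and take a maximal spanning forest of this graph. Let $F_k$ be the union of these forests. Since $(k-1)r_j\ge(k-1)+(r_j-1)$,
$$c(F_k)\le80L\sum_{j\ge1}r_je^{-(k-1)r_j}=O(Le^{-k}).$$

Let $i\in P_k$, and let $J$ be the largest index with $3r_J\le\ell_i$. For $j\le J$, choose $u_j,u'_j\in N_j$ within distance $2r_j$ of $i$ and $\bar i$, respectively. For $j<J$, the distances from $u_j$ to $u_{j+1}$ and from $u'_j$ to $u'_{j+1}$ are at most $6r_j$. The distance from $u_J$ to $u'_J$ is at most $4r_J+\ell_i\le10r_J$. So $F_k$ connects $u_1$ to $u'_1$, which proves the claim.

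Color each $P_k$ by Claim 1. Link the color classes of $P_1$ by the spanning tree. For $k\ge2$, link each class of $P_k$ by $F_k$ and two edges of cost at most 4 per request. Including the singletons, the linking cost is at most
$$8n+12L^2+\sum_{k\ge2}12kL\cdot O(Le^{-k})=O(n).\qquad\square$$

## 5. Lower bounds and connection with transshipment

A *transshipment plan* is a walk $w_0,\dots,w_m$ in the metric space, together with a sequence of its steps for each request. The walk goes from the location of $s$ to that of $t$ and visits every location of the instance. The steps of request $i$, taken in order of time, form a walk from the location of $i$ to that of $\bar i$. Incompatible requests share no step. Thus goods may wait at intermediate points.

For every set $U$ of points, a plan has the following property:

> $(\ast)$ The number of steps leaving $U$ is at least the chromatic number of the set of requests picked up in $U$ and delivered outside $U$.

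Indeed, we may color each such request by a step on which it leaves $U$.

### 5.1. From plans to fractional solutions

A *dummy* is a request of length zero that is compatible with all other requests. By shortcutting, adding dummies cannot decrease $\mathrm{OPT}$.

**Proposition 5.** *Suppose that an instance with $n$ requests, all of positive length, has a transshipment plan with $m$ steps and length $\Lambda$. Then $3(2n+m+1)$ dummies can be added at points of the walk so that the new instance has $\mathrm{LP}_{\rm all}\le\Lambda$.*

**Proof.** Attach pickup $i$ to the visit at which its first step starts, and attach $\bar i$ to the visit at which its last step ends. Replace a visit with attached vertices $v_1,\dots,v_a$, where $a\ge0$, by the sequence
$$\mathsf B\;v_1\;\mathsf B\;v_2\cdots v_a\;\mathsf B .$$
Each $\mathsf B$ is a new *block* of three *slots* at the location of the visit. Concatenate these sequences between $s$ and $t$. There are $2n+m+1$ blocks.

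At each location create as many dummies as there are slots. Assign them to the slots by a uniformly random bijection, independently for different locations. A slot consists of the pickup of its dummy followed by its delivery. Every outcome is a route of cost $\Lambda$, not necessarily feasible.

An original request $i$ *marks* both vertices of the slot just after $i$ and both vertices of the slot just before $\bar i$. Dummies mark nothing. Each vertex is marked at most once, and a vertex marked by $i$ lies between $i$ and $\bar i$. Define
$$x_{u,v}=\Pr[\text{the route uses }(u,v)],\qquad z_{i,v}=\Pr[i\text{ marks }v].$$
Then $c\cdot x=\Lambda$. We check the constraints in turn. All except (C3) and (2) hold already for the arcs and marks of each outcome.

**(C1), (C2), (C4).** No arc joins two ends of original requests, which gives (C1). Group (C2) follows from the definition of the marks, since the two ends of a dummy are marked together. The marks are dominated by the true $z$-vector of the route, which gives (C4).

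**(C5).** In an outcome, each sum has at most one nonzero arc term and one nonzero mark term. A marked vertex is never directly followed by an original pickup or directly preceded by an original delivery. So if both terms occur, they come from a dummy and an original request of $H$, and then $\alpha(H)\ge2$.

**(C6).** In an outcome, the marks contribute at most 1. If $X(S)=|S|-1$, then $S$ is a subpath avoiding $v$, and they contribute 0. The left side is thus at most $|S|-1$.

**(C3).** This is immediate if $z_{i,u}=0$. It is also immediate if $u,v$ are the ends of one dummy, since then $z_{i,u}=z_{i,v}$. Otherwise $u$ belongs to a dummy at the location of an end of $i$. That location has $M\ge6$ slots, and $z_{i,u}=1/M$. Given the position of $v$, at most one slot for this dummy makes $u$ adjacent to $v$. The left side is therefore at most $1/M+1/(M-1)<1$.

**Inequality (2).** If $\chi(P(S))\le1$, the inequality holds for every route. Otherwise $\chi(P(S))$ equals $\kappa(S)$, the chromatic number of the original requests in $P(S)$.

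Call an arc *crossing* if it has exactly one end in $S\cup\{t\}$, and let $\psi(S)$ be the expected number of crossing arcs of the route. The route starts outside this set and ends inside it, so $\psi(S)=2X(S:W\setminus S)+1$. It suffices to prove $\psi(S)-2\kappa(S)\ge1$ for all $S\subseteq W$. We modify $S$ in three stages, none of which increases $\psi-2\kappa$.

1. If $S$ separates the ends of a dummy, move its delivery to the side of its pickup. In each outcome this removes one crossing arc and creates at most one. The value of $\kappa$ is unchanged.

2. Treat the locations one at a time. If a fraction $\sigma\le1/2$ of the dummies at a location lies on the minority side, move these dummies to the other side. Consider a block at that location. Each of its two arcs between slots was crossing with probability at least $2\sigma(1-\sigma)\ge\sigma$, and is now never crossing. The arcs entering and leaving the block each have their end in the block moved with probability $\sigma$. Every new crossing arc arises in this way for some block. Hence $\psi$ does not increase, and $\kappa$ is unchanged.

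3. All dummies at a location now lie on one side. If an end of an original request lies on the other side, both its arcs are crossing. Moving it decreases $\psi$ by 2 and decreases $\kappa$ by at most 1.

In the end, $S$ consists of the vertices of $W$ located in some set $U$ of points. Then $X(S:W\setminus S)$ is the number of steps leaving $U$, which is at least $\kappa(S)$ by $(\ast)$. □

### 5.2. Stars and Euclidean spaces

It remains to find instances in which transshipment saves a large factor.

**Proposition 6.** *The following instances exist, each with requests of positive length and a transshipment plan of $O(n)$ steps.*

1. *For every $k\ge2$, a metric instance with $n=k^2$, $\mathrm{OPT}\ge n-1$ and plan length $4k$.*
2. *For fixed $d\ge2$ and every $q\ge2$, an instance in $\mathbb R^d$ with $n=q^{2d-1}$, $\mathrm{OPT}\ge n-1$ and plan length $O(q^d)$.*

**Proof.** Take points $y_{a,j}$ and $y'_{b,j}$, for $a,b\in[k]$ and $j\in[q]$, at pairwise distances at least 1. Put both depots at a hub $o$. For each triple $(a,b,j)$, create a request from $y_{a,j}$ to $y'_{b,j}$, so that $n=k^2q$. Requests $(a,b,j)$ and $(a',b',j')$ are compatible exactly when $a=a'$ or $b=b'$.

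The plan first makes, for each $a$, the loop $o,y_{a,1},\dots,y_{a,q},o$, bringing all requests with first label $a$ to the hub. It then makes, for each $b$, the loop $o,y'_{b,1},\dots,y'_{b,q},o$, delivering all requests with second label $b$. It has $2k(q+1)$ steps.

Now consider a feasible route. A *stop* is a maximal run of consecutive vertices of $W$ at one location. Each stop consists only of pickups or only of deliveries. Among the requests picked up at a stop, charge the one delivered last to that stop. Charge every other request to the stop at which it is delivered.

Suppose that $(a,b,j)$ is charged to its delivery stop. When the vehicle arrives there, it also carries some $(a,b',j)$ with $b'\ne b$. Any other request delivered at this stop would have the form $(a',b,j)$ with $a'\ne a$, and would be on board on arrival. But $(a',b,j)$ and $(a,b',j)$ are incompatible. So no stop is charged twice, there are at least $n$ stops, and $\mathrm{OPT}\ge n-1$.

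For part 1, take $q=1$ and use the leaves of a star with center $o$ and unit edges.

For part 2, take $k=q^{d-1}$ and identify $[k]$ with $[q]^{d-1}$. Put $y_{a,j}=(-j,a)$, $y'_{b,j}=(j,b)$ and $o=0$. Each of the $2k$ loops has length $O(q)$. □

### 5.3. The line

By (3), each scale of lengths on the line costs only $O(L)$. The next construction prevents different scales from sharing their travel.

**Proposition 7.** *For every $h\ge2$ there is an instance on the line with $n=h^2(2^h-1)$ requests of positive length and $\mathrm{OPT}\ge h^2/3$. It has a transshipment plan of length $4h$ with $O(n)$ steps.*

**Proof.** Put both depots at 0. Consider the dyadic intervals $J\subseteq[0,1]$ of lengths $1,1/2,\dots,2^{-(h-1)}$. For each $J$ and all $a,b\in[h]$, create a request $(J,a,b)$ from the left end of $J$ to its right end.

The plan makes $2h$ sweeps from 0 to 1 in steps of length $2^{-h}$, returning to 0 in one step after each sweep. Request $(J,a,b)$ rides sweep $a$ over the left half of $J$ and sweep $h+b$ over the right half. We declare two requests compatible exactly when they share a step. This is a valid plan of length $4h$ with $2h(2^h+1)$ steps.

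View a feasible route of cost $C$ as a motion at unit speed. A *traversal* of $J$ is a time interval during which the vehicle goes from the left end of $J$ to its right end, staying in the interior of $J$ in between. Distinct traversals of intervals of equal length have disjoint interiors. Hence the numbers $T_J$ of traversals satisfy
$$\sum_J|J|\,T_J\le hC.\tag{5}$$

Assign each request $(J,a,b)$ to a traversal of $J$ during which it is on board. Any two requests assigned to one traversal agree in $a$ or in $b$. It follows that they all agree in $a$ or all agree in $b$, so there are at most $h$ of them.

Call a traversal *heavy* if at least two requests are assigned to it. Its *reserved half* is the right half of $J$ if they agree in $a$, and the left half if they agree in $b$. Its *reserved time* is the part of the traversal spent in the interior of that half. This lasts at least $|J|/2$.

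We claim that the reserved times of distinct heavy traversals are disjoint. Suppose that traversals of $J$ and $J'$ reserve a common instant, with $|J'|\le|J|$. Then $|J'|<|J|$, and $J'$ lies in the reserved half of $J$. Assume that this is the right half, the other case being symmetric.

At that instant the vehicle carries $(J,a,b_1)$ and $(J,a,b_2)$ with $b_1\ne b_2$, together with some $(J',a',b')$. The last request must share a step of the plan with each of the first two. Over $J'$, those two ride sweeps $h+b_1$ and $h+b_2$. Hence $b_1=b'=b_2$, a contradiction.

The numbers $T'_J$ of heavy traversals therefore satisfy $\sum_J|J|\,T'_J\le2C$. Counting the requests of $J$ gives $h^2\le hT'_J+T_J$. Multiply by $|J|$ and sum, using $\sum_J|J|=h$ and (5). We obtain $h^3\le3hC$. □

### 5.4. Tight bounds

**Corollary 1.** *Over instances with at most $n$ requests and positive optimum, the suprema of $\mathrm{OPT}/\mathrm{LP}_\chi$ and $\mathrm{OPT}/\mathrm{LP}_{\rm all}$ are both*

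- *$\Theta(\sqrt n)$ for general metric costs;*
- *$\Theta(n^{(d-1)/(2d-1)})$ in $\mathbb R^d$, for fixed $d\ge2$;*
- *$\Theta(\log n)$ on the line.*

**Proof.** The upper bounds are Propositions 3 and 4. For the lower bounds, apply Proposition 5 to the instances of Propositions 6 and 7. This multiplies the number of requests by a bounded factor and gives ratios $\Omega(k)$, $\Omega(q^{d-1})$ and $\Omega(h)$. Consecutive instances in each family differ in size by a bounded factor, so the bounds hold for all large $n$. □

The constraints do not depend on the costs, so all the values involved are continuous in $c$. By a small perturbation, the corollary also holds if locations are required to be distinct.

**Corollary 2.** *In each of these three settings, the supremum of the ratio between $\mathrm{OPT}$ and the length of a transshipment plan has the order given in Corollary 1.*

**Proof.** Propositions 6 and 7 give the lower bounds. Conversely, given a plan of length $L$, replace $V$ by the set of points of the walk and identify each vertex with its location. Let $x_{u,v}$ count the steps from $u$ to $v$. The walk contains a spanning tree, and $(\ast)$ applied to $S$ and its complement gives $\chi(R(S))\le x(\delta(S))$. Thus both conclusions of Proposition 1 hold, and the proofs of Propositions 2–4 use no other property of $x$. □

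## 6. Random instances

We now consider a model patterned on the Euclidean test instances of FMZ. The $2n+2$ locations are independent and uniform in the unit square. Independently of them, $I$ is the random graph $G(n,p)$, with $p\in(0,1)$ fixed.

Let $\mu\approx0.5214$ be the mean distance between two uniform points of the square, and put
$$\lambda=2\log_{1/(1-p)}n,\qquad\omega=\lceil2\log_{1/p}n\rceil .$$
By the standard first moment bound, w.h.p. every stable set of $I$ has size at most $\lambda$ and every clique has size at most $\omega$.

### 6.1. With the coloring inequalities

We use two known facts about $Y=\chi(G(N,p))$. First, $Y=(1+o(1))N/(2\log_{1/(1-p)}N)$ w.h.p. (Bollobás, 1988). Second, $\Pr[|Y-\mathbb EY|>a\sqrt N]\le2e^{-a^2/2}$ for $a>0$ (Shamir and Spencer, 1987).

**Proposition 8.** *In this model, w.h.p. each of $\mathrm{LP}_\chi$, $\mathrm{LP}_{\rm all}$ and $\mathrm{OPT}$ equals $(1+o(1))\,\mu n/\lambda$.*

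**Proof.** Let $x$ be optimal for the coloring relaxation. Proposition 1 gives $x(\delta(S))\ge|R(S)|/\lambda$ for every $S$. For a unit vector $\theta$, apply this to $S=\{v:\langle\theta,v\rangle\le\tau\}$ and integrate over $\tau$. Identifying vertices with their locations, we get
$$\sum_{(u,v)}x_{u,v}\,|\langle\theta,u-v\rangle|\ge\frac1\lambda\sum_{i\in P}|\langle\theta,i-\bar i\rangle| .$$
Averaging over $\theta$ gives $\mathrm{LP}_\chi\ge\sum_i\ell_i/\lambda$. By the law of large numbers, this is $(1+o(1))\mu n/\lambda$ w.h.p.

For the upper bound, divide the square into $m^2$ equal square cells, where $m=\lceil\ln n\rceil$. The *type* of a request is the ordered pair of cells containing its ends. By Chernoff's bound, w.h.p. each type has at most $N=\lceil(1+1/m)n/m^4\rceil$ requests.

Condition on the locations and apply the two facts above with $a=\ln n$, noting that $\ln N\sim\ln n$. A union bound shows that w.h.p. every type splits into the same number $q=(1+o(1))N/\lambda$ of stable sets, some possibly empty.

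Form a digraph on the cell centers with one arc for each of these sets, from its pickup cell to its delivery cell. Every ordered pair of centers has $q$ arcs, so the digraph is Eulerian. Follow an Euler circuit. Just before traversing an arc, make the pickups of its set by a closed tour within the first cell. Just after, make the deliveries by a closed tour within the second.

By Few's bound, each of these tours has length $O(\sqrt\lambda/m)=o(1)$. There are $qm^4=(1+o(1))n/\lambda$ arcs, of average length $\mu+O(1/m)$. Connecting the depots costs $O(1)$. Hence $\mathrm{OPT}\le(1+o(1))\mu n/\lambda$. □

### 6.2. Without the coloring inequalities

**Proposition 9.** *In the same model, w.h.p. $\mathrm{LP}_0=O(n^{3/4}\log n)$. In particular, $\mathrm{LP}_0/\mathrm{OPT}\to0$ in probability.*

**Proof.** Put $K=\lceil n^{1/4}\rceil$. Divide the square into $K^2$ equal square cells, ordered so that consecutive cells are adjacent. List $2K^2$ *groups*: first the pickups of each cell, then the deliveries of each cell.

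By Chernoff's bound, the following holds w.h.p. for some constant $\gamma>0$. For any two requests and any group, at least $\gamma\sqrt n$ vertices of the group belong to other requests compatible with both. We assume this, the clique bound $\omega$, and that $n$ is large.

*Cheap routes.* We construct $K$ routes that visit the groups in the listed order. In each route, consecutive vertices of $W$ will belong to distinct compatible requests. No pair of vertices of $V$ will be consecutive in two routes.

Suppose that fewer than $K$ routes have been built. Let $\Gamma$ be the graph on $W$ that joins ends of distinct compatible requests, with the pairs already used deleted. At most $2K$ edges are deleted at each vertex.

Within a group, any two vertices have at least $\gamma\sqrt n-4K$ common neighbors, so the subgraph induced by the group has at least this connectivity. Its stability number is at most $(2K+1)\omega=o(\sqrt n)$. Indeed, a stable set of size $A$ contains at least $A/(2K+1)$ vertices spanning no deleted edge, and their requests form a clique of $I$.

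If the connectivity of a graph exceeds its stability number, any two of its vertices are joined by a Hamiltonian path (Chvátal and Erdős, 1972). Choose an unused successor of $s$ in the first group, an unused predecessor of $t$ in the last group, and an edge of $\Gamma$ between each two consecutive groups. The degree bounds allow all chosen vertices to be distinct. Hamiltonian paths within the groups complete the next route.

All but three arcs of each route have length $O(1/K)$, so each route costs $O(n^{3/4})$.

*A first fractional point.* Let $x^1$ be the average of these routes. Call two requests *partners* if an end of one is next to an end of the other in some route. Partners are compatible, and each request has at most $4K$ of them. Put $z^1_{i,j}=z^1_{i,\bar j}=1/K$ for partners $i,j$, and set all other entries to zero. Every entry of $(x^1,z^1)$ is at most $1/K$, and (C1)–(C4) follow.

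In the sums over $H$ in (C5) and (C6), only the set $H'\subseteq H$ of partners of the request of $v$ contributes. A graph with no clique of size $\omega+1$ and no stable set of size 8 has fewer than $\binom{\omega+7}{7}=o(K)$ vertices (Erdős and Szekeres, 1935). Hence
$$|H'|\le K/2,\qquad\text{or}\qquad |H'|\le4K\ \text{ and }\ \alpha(H)\ge8 .$$
The sums in (C5) are at most $2|H'|/K$, so (C5) holds. The sum in (C6) is $|H'|/K$, so (C6) follows from (1) whenever $\alpha(H)\ge2$.

*Correction for cliques.* Let $(x^2,0)$ be the average of the $n!$ feasible routes that serve the requests one at a time. It satisfies all the constraints and costs $O(n)$. Put $\varepsilon=3\omega/K$ and
$$(x,z)=(1-\varepsilon)(x^1,z^1)+\varepsilon(x^2,0).$$
This point costs $O(n^{3/4}\log n)$. By convexity, only (C6) with $\alpha(H)=1$ remains to be checked. In that case $H$ is a clique, so $\sum_{k\in H}z_{k,v}\le\omega/K=\varepsilon/3$.

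Take $i\in H$. If $S=\{i,\bar i\}$, then $X(S)=\varepsilon$ and the inequality holds. Otherwise $S$ has a third vertex $u$. When the requests are served one at a time in random order, $v$ lies between $i$ and $u$ with probability at least $1/3$. In that event $S$ splits into at least two subpaths. Hence $X(S)\le|S|-1-\varepsilon/3$, as required. □

## 7. Conclusions

We have determined, up to constant factors, the worst-case gap of the coloring relaxation of PDPI on the line, in each fixed Euclidean dimension, and in general symmetric metrics. In each case it has the same order as the largest saving from transshipment, and the other inequalities of FMZ do not improve that order. On uniform planar instances with a fixed incompatibility density, the percentage gap tends to 0 with the coloring inequalities and to 100 without them. This asymptotic statement is consistent with the dominance of these cuts in the experiments of FMZ.

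Any family of cuts that improves the worst-case order must cut off the fractional points built in Section 5, which makes them natural test cases for new inequalities. Asymmetric costs and sparse random incompatibility graphs remain to be studied.
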